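\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Lb}{L_{\rm b}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{The Minimum Load of Linear Shuffling in Hypercube Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hypercube design of Woolsey, Chen and Ji stores input files on the lattice $[x]^d$ and gives one hyperplane to each of $K=xd$ computing nodes. It needs far fewer files than the original coded distributed computing scheme, but the least communication load that it allows has remained unknown. In this paper, we keep the file and function assignments and construct a new Shuffle phase from the boundary map of a cube. Its load is exactly the minimum over all linear shuffles, for all $x,d\ge2$ and every number $s\le d$ of nodes per output function. It is also the minimum over all shuffles, linear or not, whenever $s<d$, $x=2$ or $d\le3$. In the remaining cases it is within a factor $1+1/K$ of that minimum. In particular, 1) for $s=1$, the original load can be multiplied by $1-2^{1-d}$ and by nothing smaller; 2) for $s=d\to\infty$ with $x$ fixed, the optimal load tends to $(x-1)/(2x-1)$, while the loads of the earlier hypercube shuffles tend to $1/2$.
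\end{abstract}

\section{Introduction}

In a MapReduce system \cite{dean}, nodes compute intermediate values from the files they store and then exchange these values in a Shuffle phase. Li {\em et al.} \cite{li} showed that mapping each file at $r$ of the $K$ nodes makes it possible to code this traffic. When each output function is computed at $s=1$ node, they achieve the optimal load $\frac1r(1-\frac rK)$ using $\binom Kr$ files. They also treat the cascaded case $s>1$.

Woolsey, Chen and Ji \cite{wcj18} reduced the number of files to $x^d$, where $r=d$ and $K=xd$, by placing the files on a hypercube lattice. They gave one shuffle for $s=1$, with load $\frac1{d-1}(1-\frac1x)$, and another for $s=d$. The first loses a factor $d/(d-1)$ relative to \cite{li}. It is natural to ask how much of the load in either case is forced by the hypercube, and how much a better shuffle can remove.

Several later works bear on this question. For $s=1$, it was noted in \cite[Remark~1]{wcjhet} that the load can be halved when $d=2$. The closest works are \cite{wcj19,wcjcas}, which improve the shuffle for $s=d$ by sending intermediate values in coded pairs. They also allow unequal side lengths, and they prove optimality within a constant factor for the given assignments. Wang and Wu \cite{wang} study arbitrary fixed assignments. They code within clusters of nodes and give sufficient conditions for meeting a counting bound that goes back to \cite{li}. Other constructions, such as \cite{konst,cheng,zhang}, change the assignments. In coded caching, Cheng {\em et al.} \cite{chengpda} prove lower bounds for a related placement under one-shot delivery. To our knowledge, the optimal load of the hypercube design was not known for any $d\ge3$.

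{\em Contributions:} We work with a family of function assignments, one for each $1\le s\le d$, whose two ends are the assignments of \cite{wcj18}. First, we give a linear shuffle that codes across different multicasting groups. For every $d\ge3$ it improves on \cite{wcj18,wcjhet} when $s=1$ and on \cite{wcj19,wcjcas} when $s=d$. Second, we prove a converse that matches this shuffle for all $s<d$, with no restriction on the encoders. Third, for $s=d$ we prove exact optimality among linear shuffles, and among all shuffles if $x=2$ or $d\le3$. For $s=d\ge4$ and $x\ge3$ we do not exclude a nonlinear improvement, but we bound it by a factor $1+1/K$.

The scheme uses the coded pairs of \cite{wcj19} and the last shuffle round of \cite{wcj18}. It also borrows two ideas from coded caching: splitting a distributed delivery into one broadcast problem per sender \cite{yapar}, and omitting linearly dependent multicasts \cite{yu}. The converse uses Shearer's inequality \cite{shearer} inside a linear program of entropies, a method familiar from index coding \cite{bkl}.

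\section{Network Model and Problem Formulation}

We use the model of \cite{li,wcj18}. There are $N$ files and $Q$ output functions. Each pair of a function and a file has an intermediate value (IV) of $T$ bits, and the $QN$ IVs are independent and uniform. In the Map phase, a node computes all IVs of the files it stores. In the Shuffle phase, each node broadcasts a function of its own IVs. In the Reduce phase, each node must recover without error all IVs of the functions assigned to it. The computation load $r$ is the number of nodes that map each file. The communication load $L$ is the number of broadcast bits divided by $QNT$.

Fix integers $x,d\ge2$ and $1\le s\le d$, and write $[n]=\{1,\ldots,n\}$. The $K=xd$ nodes are the pairs $(i,a)\in[d]\times[x]$, and we call $i$ the {\em direction} of the node. Each point $w\in[x]^d$ holds $\eta_1$ files, which are stored by the $d$ nodes $(i,w_i)$. For each $I\subseteq[d]$ with $|I|=s$ and each $(q_i)_{i\in I}\in[x]^I$, there are $\eta_2$ functions, which are assigned to the $s$ nodes $(i,q_i)$, $i\in I$. Thus
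\[
r=d,\qquad N=\eta_1x^d,\qquad Q=\eta_2\tbinom ds x^s .
\]
The cases $s=1$ and $s=d$ are the two designs of \cite{wcj18}.

Let $L^*$ be the infimum of $L$ over all $T$ and all shuffles for these assignments. A shuffle is {\em linear} if the IVs are vectors over a finite field and every broadcast is a linear function of their symbols. Let $L^*_{\rm lin}$ be the infimum over linear shuffles.

It is convenient to index IVs by two lattice points. Given a function with label $(q_i)_{i\in I}$ and a file at $w$, complete the label to a point $q\in[x]^d$ by setting $q_i=w_i$ for $i\notin I$. The {\em bundle} $V_{q,w}$ is the concatenation of all IVs that give the pair $(q,w)$. Its {\em type} is $J=\{i:q_i\ne w_i\}$ and its {\em level} is $j=|J|$. Then
\begin{equation}\label{eq:rule}
\begin{aligned}
&(i,a)\text{ knows }V_{q,w}&&\iff w_i=a,\\
&(i,a)\text{ requests }V_{q,w}&&\iff q_i=a\ne w_i .
\end{aligned}
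\end{equation}
A bundle of level $j\le s$ contains $\eta_1\eta_2\binom{d-j}{s-j}$ IVs, and bundles of higher level are empty. With $p=1-1/x$, the fraction of all IVs that have level $j$ is
\begin{equation}
P_j=\tbinom sj p^j(1-p)^{s-j},
\end{equation}
where $P_j=0$ for $j>s$. No node requests a bundle of level $0$.

\section{Boundary Shuffle Approach ($s<d$)}

When $s<d$, the two points of every nonempty bundle lie in a common hyperplane. The node that stores this hyperplane knows both $V_{q,w}$ and $V_{w,q}$, and we use it as a sender.

\subsection{An Example (3-Dimension)}\label{sec:ex}

Let $x=d=3$ and $s=\eta_1=\eta_2=1$, so that $K=Q=9$ and $N=27$. Consider the $81$ axis-parallel rectangles with corners in $[3]^3$. Each lies in the plane of exactly one node. For a requested IV $V_{q,w}$, the pair $\{q,w\}$ is an edge of four rectangles. We cut the IV into four packets, one per rectangle.

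Fix a rectangle and number its edges $1,2,3,4$ cyclically. Edge $t$ carries two packets, one for each order of its endpoints. Let $z_t$ be their XOR. The node whose plane contains the rectangle sends
\[
z_1\oplus z_2,\qquad z_2\oplus z_3,\qquad z_3\oplus z_4 .
\]
The node whose plane meets the rectangle in edge $1$ can compute $z_1$, so it obtains $z_2$ and $z_4$. In each of these it knows one packet and requests the other. The nodes on the other three edges decode in the same way.

The load is $\frac{81\cdot3/4}{9\cdot27}=\frac14$, compared with $\frac13$ in \cite{wcj18}. We will see that no shuffle does better for this placement. In particular, the load $\frac29$ that \cite{li} achieves with $84$ files is out of reach.

\subsection{General Scheme for $s<d$}\label{sec:scheme}

A {\em cube} of node $(l,b)$ is a set
\[
B=\{w: w_l=b,\ w_i\in B_i\text{ for all }i\ne l\},
\]
where each $B_i\subseteq[x]$ has two elements. A {\em $j$-face} of $B$ is obtained by letting $j$ of these $d-1$ coordinates vary and fixing the rest. It consists of $2^{j-1}$ pairs of opposite corners, which we list in a fixed order.

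\begin{itemize}
\item {\bf Map Phase:} Node $(i,a)$ computes every $V_{q,w}$ with $w_i=a$.

\item {\bf Shuffle Phase:} There is one round for each level $1\le j\le s$. The two points of a level-$j$ bundle lie together in exactly $(d-j)(x-1)^{d-1-j}$ cubes. Split the bundle into equal packets $V^B_{q,w}$, one for each such cube $B$. For a $j$-face $U$ of $B$, let $z_U$ be the list of the $2^{j-1}$ sums
\[
V^B_{q,w}\oplus V^B_{w,q},\qquad q,w\text{ opposite in }U.
\]
For each $(j-1)$-face $G$ of $B$, define
\begin{equation}\label{eq:bd}
y_G=\bigoplus_{U\supset G}z_U,
\end{equation}
where $U$ ranges over the $j$-faces of $B$. The map $z\mapsto y$ is the boundary map of the cube over $\mathbb F_2$. The node that owns $B$ fixes a basis among the rows of this map and broadcasts only the corresponding $y_G$.

\item {\bf Reduce Phase:} Every node first reconstructs all $y_G$ from the basis. Suppose that $(i,a)$ requests $V^B_{q,w}$, so $q_i=a\ne w_i$. Let $U$ be the $j$-face with opposite corners $q,w$, and let $G=\{v\in U:v_i=a\}$. Every $j$-face containing $G$, other than $U$, lies in the hyperplane $v_i=a$. The node therefore knows all terms of (\ref{eq:bd}) except $z_U$, and solves for $z_U$. It knows $V^B_{w,q}$ because $q_i=a$, so it recovers $V^B_{q,w}$.
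\end{itemize}

\subsection{Achievable Computation and Communication Load}

For $1\le j\le d-1$, define
\begin{equation}\label{eq:c}
c_j=\binom{d-1}{j}^{-1}\sum_{m=j}^{d-1}\binom{m-1}{j-1}2^{m-d}.
\end{equation}

\begin{theorem}\label{th:1}
For $x,d\ge2$ and $1\le s<d$, a linear shuffle achieves $r=d$ and
\begin{equation}\label{eq:Lb}
\Lb=\sum_{j=1}^{s}P_jc_j .
\end{equation}
In particular, for $s=1$,
\begin{equation}\label{eq:s1}
\Lb=\frac{x-1}{x(d-1)}\left(1-2^{1-d}\right).
\end{equation}
\hfill$\square$
\end{theorem}

The proof is in Appendix~\ref{app:ach}. Since $\sum_{m=j}^{d-1}\binom{m-1}{j-1}=\binom{d-1}j$, the cost $c_j$ is a weighted average of $\frac12,\frac14,\ldots,2^{j-d}$. Coded pairs alone cost $\frac12$, so the boundary map gives a strict gain at every level $j\le d-2$.

\section{Boundary Shuffle Approach ($s=d$)}

When $s=d$, we run rounds $1,\ldots,d-1$ as in Section~\ref{sec:scheme}. The two points of a level-$d$ bundle share no hyperplane, and for these bundles we keep the last round of \cite{wcj18}.

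That round works as follows. Each box $B_1\times\cdots\times B_d$ with $|B_i|=2$ carries $2^d$ bundles of level $d$ and meets the hyperplanes of $2d$ nodes. Each bundle is split into $2d-1$ packets. Each of the $2d$ nodes sends $2^{d-1}$ generic linear combinations of the packets that it knows.

\subsection{An Example (3-Dimension)}

Let $x=d=s=3$ and $N=Q=27$. Of the $729$ IVs, $162$ have level $1$, $324$ have level $2$ and $216$ have level $3$. Level $1$ is the problem of Section~\ref{sec:ex} and costs $\frac38$ per IV. At level $2$, a rectangle has a single $2$-face, so the round consists of coded pairs and costs $\frac12$. Level $3$ costs $\frac35$. The load is
\[
\frac{162\cdot\frac38+324\cdot\frac12+216\cdot\frac35}{729}=\frac{29}{60}.
\]
The loads in \cite{wcj18} and \cite{wcjcas} are $\frac{79}{135}$ and $\frac{23}{45}$, respectively.

\subsection{Achievable Computation and Communication Load}

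\begin{theorem}\label{th:2}
For $x,d\ge2$ and $s=d$, a linear shuffle achieves $r=d$ and the load $\Lb$ in (\ref{eq:Lb}), where $c_1,\ldots,c_{d-1}$ are given by (\ref{eq:c}) and
\[
c_d=\frac d{2d-1}.
\]
\hfill$\square$
\end{theorem}

The proof is in Appendix~\ref{app:ach}. For equal side lengths, the load of \cite{wcj19,wcjcas} is the same sum with $c_1,\ldots,c_{d-1}$ replaced by $\frac12$. It equals $\Lb$ for $d=2$ and is strictly larger for $d\ge3$.

\section{Performance Analysis and Discussion}

\subsection{The requirement of $N$, $Q$ and $T$}

For $s=1$ and $s=d$, the numbers of files and functions are those of \cite{wcj18}. The scheme does require longer IVs, because round $j<d$ splits a bundle into $(d-j)(x-1)^{d-1-j}$ packets.

For $s=1$ and even $x$ this extra splitting can be avoided. Partition the pairs of $[x]$ into perfect matchings, and use only the cubes whose pairs $B_i$ all belong to the same matching. Each bundle then lies in exactly $d-1$ cubes, and the load is still (\ref{eq:s1}).

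\subsection{Optimality}

The following results hold for all $\eta_1,\eta_2$, and their lower bounds hold for every $T$.

\begin{theorem}\label{th:3}
For $x,d\ge2$ and $1\le s<d$,
\[
L^*=L^*_{\rm lin}=\Lb .
\]
\hfill$\square$
\end{theorem}

The proof is in Appendix~\ref{app:conv}. For $s=1$, the hypercube placement thus costs exactly $\frac d{d-1}(1-2^{1-d})$ times as much as the placement of \cite{li}. This factor exceeds $1$ for all $d\ge3$. Up to an exponentially small term, the loss in \cite{wcj18} is caused by the placement.

\begin{theorem}\label{th:4}
Let $x,d\ge2$ and $s=d$.
\begin{enumerate}
\item $L^*_{\rm lin}=\Lb$.
\item If $x=2$ or $d\le3$, then $L^*=\Lb$.
\item In all cases,
\begin{equation}\label{eq:gap}
0\le\Lb-L^*\le\min\left\{\frac{K-2d}{K-1}\cdot\frac{p^d}{4d^2-1},\ \frac1{4x^2}\right\}.
\end{equation}
\end{enumerate}
\hfill$\square$
\end{theorem}

\begin{corollary}\label{cor}
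For $s=d$, we have $\Lb\le(1+1/K)L^*$. If $x$ is fixed and $d\to\infty$, then $L^*\to\frac{x-1}{2x-1}$. \hfill$\square$
\end{corollary}

Both are proved in Appendix~\ref{app:top}. In the same limit, the loads of \cite{wcj18,wcj19,wcjcas} tend to $\frac12$. For $x=2$, one third of that traffic can be removed, and no more.

Table~\ref{tab} compares some finite cases. It includes the counting bound of \cite{li}, in the form stated in \cite[Lemma~1]{wang}, which here reads $L^*\ge\sum_jP_j\,j/(d+j-1)$.

\begin{table}[h]
\centering
\caption{Communication loads for $s=d$}\label{tab}
\begin{tabular}{l|ccc}
$(x,d)$ & $(3,3)$ & $(2,4)$ & $(3,4)$\\ \hline
Shuffle of \cite{wcj18} & 0.5852 & 0.5190 & 0.5804\\
Shuffle of \cite{wcj19,wcjcas} & 0.5111 & 0.4732 & 0.5079\\
$\Lb=L^*_{\rm lin}$ & 0.4833 & 0.3899 & 0.4627\\
Lower bound on $L^*$, Theorem~\ref{th:4} & 0.4833 & 0.3899 & 0.4615\\
Counting bound & 0.4741 & 0.3732 & 0.4536
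\end{tabular}
\end{table}

Linearity is used in only one step of the converse, namely (\ref{eq:lin}). Whether $L^*=\Lb$ also holds for $s=d\ge4$ and $x\ge3$ remains open.

\appendices

\section{Proofs of Theorems \ref{th:1} and \ref{th:2}}\label{app:ach}

{\em Rounds $j<d$.} Decoding was verified in Section~\ref{sec:scheme}, so it remains to count transmissions. Let $\rho(n,j)$ be the rank over $\mathbb F_2$ of the incidence matrix whose rows are the $(j-1)$-faces and whose columns are the $j$-faces of $\{0,1\}^n$.

Inside a $(j+1)$-face, every $(j-1)$-face lies in exactly two $j$-faces. Hence the columns of the $j$-faces of a $(j+1)$-face sum to zero. Apply this to $U\times\{0,1\}$, where $U$ is a $j$-face of $\{0,1\}^{n-1}$. It shows that the column of $U\times\{1\}$ is spanned by the column of $U\times\{0\}$ and the columns of the faces in which the last coordinate varies. There are $\binom{n-1}{j-1}2^{n-j}$ faces of the latter kind, so
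\[
\rho(n,j)\le\rho(n-1,j)+\tbinom{n-1}{j-1}2^{n-j},\qquad\rho(j-1,j)=0.
\]
A cube carries $2^{d-1}\binom{d-1}j$ packets of level $j$. The number of packets that its owner sends is
\[
2^{j-1}\rho(d-1,j)\le\sum_{m=j}^{d-1}\tbinom{m-1}{j-1}2^{m-1}.
\]
The ratio is at most $c_j$, which proves Theorem~\ref{th:1}.

{\em Round $d$.} This round is due to \cite{wcj18}; we include a proof for completeness. Its cost per bundle is $\frac{2d\cdot2^{d-1}}{(2d-1)2^d}=c_d$. In a box, node $(i,a)$ lacks $2^{d-1}$ bundles. It has $(2d-1)2^{d-1}$ unknown packets and receives equally many equations.

Match equations to unknown packets as follows. Each missing bundle takes one equation from the other node of direction $i$, and two equations from each of the remaining $d-1$ nodes that know it. The other node of direction $i$ knows all $2^{d-1}$ missing bundles, and a node of any other direction knows $2^{d-2}$ of them. So every equation is used exactly once.

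The determinant of the system is therefore a nonzero polynomial in the coding coefficients. Over a large enough extension of $\mathbb F_2$, all $2d$ determinants can be made nonzero at once. This proves Theorem~\ref{th:2}.

\section{Proof of Theorem \ref{th:3}}\label{app:conv}

Fix any shuffle, with any $s\le d$, and divide all entropies by $QNT$. Let $M_{i,a}$ be the collection of bundles known to node $(i,a)$, let $X_{i,a}$ be its broadcast, and let $X$ be the collection of all broadcasts. For a fixed $i$, the collections $M_{i,1},\ldots,M_{i,x}$ partition the bundles.

We use the following case of Shearer's inequality \cite{shearer}. If each variable in a finite collection $A$ belongs to exactly two of the subcollections $A_1,\ldots,A_x$, then $\sum_aH(A_a|Y)\ge2H(A|Y)$ for every $Y$.

For $S\subseteq[d]$, let $O_S$ be the collection of bundles whose type is not contained in $S$. Define
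\[
f(S)=H(X|O_S),\qquad e_i(S)=\sum_{a}H(X_{i,a}|O_S).
\]
Both are nondecreasing in $S$. If $|S|=m$ and $k\in S$, the bundles whose type $J$ satisfies $k\in J\subseteq S$ have total entropy
\begin{equation}\label{eq:mu}
\mu_m=\sum_{j=1}^{m}P_j\binom{m-1}{j-1}\Big/\binom dj .
\end{equation}

\begin{lemma}\label{lem:1}
For $k\in S$ and $|S|=m$,
\begin{multline}\label{eq:l1}
2f(S)-f(S\setminus k)-\mu_m-e_k(S)\\
\ge\sum_aI(X;M_{k,a}|X_{k,a},O_S)\ge0 .
\end{multline}
\end{lemma}

\begin{IEEEproof}
Write $O=O_S$. Divide the bundles outside $O$ into $A$, those with $q_k\ne w_k$, and $D$, those with $q_k=w_k$. Let $A_a$ and $D_a$ be the subcollections with $a\in\{q_k,w_k\}$. Each bundle of $A$ is in exactly two of the $A_a$, and the $D_a$ partition $D$.

By (\ref{eq:rule}), node $(k,a)$ knows or requests every bundle in $A_a$ and $D_a$. These bundles are thus functions of $(X,M_{k,a})$, and
\[
H(M_{k,a}|X,O)\ge H(A_a|X,O)+H(D_a|X,O,A).
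\]
Summing over $a$ and using Shearer's inequality gives
\begin{equation}\label{eq:sh}
\sum_aH(M_{k,a}|X,O)\ge2H(A|X,O)+H(D|X,O,A).
\end{equation}
Since $(O,A)=O_{S\setminus k}$, the three quantities are
\begin{align*}
\sum_aH(M_{k,a}|X,O)&=\mu_m+H(D)-\sum_aI(X;M_{k,a}|O),\\
H(A|X,O)&=\mu_m-f(S)+f(S\setminus k),\\
H(D|X,O,A)&=H(D)-f(S\setminus k).
\end{align*}
So (\ref{eq:sh}) says that
\[
2f(S)-f(S\setminus k)-\mu_m\ge\sum_aI(X;M_{k,a}|O).
\]
Finally, $X_{k,a}$ is a function of $X$ and also a function of $M_{k,a}$. Hence $I(X;M_{k,a}|O)=H(X_{k,a}|O)+I(X;M_{k,a}|X_{k,a},O)$.
\end{IEEEproof}

Let $f_m$ be the average of $f(S)$ over $|S|=m$. Let $\bar e_m$ be the average of $e_i(S)$ over $|S|=m$ and $i\in S$, and put $\bar e_0=\bar e_{d+1}=0$. Note that $L\ge H(X)=f_d$. Define
\begin{align}
\varepsilon_m&=2f_m-f_{m-1}-\mu_m-\bar e_m,&&1\le m\le d,\label{eq:eps}\\
\delta_m&=m\bar e_m+(d-m)\bar e_{m+1}-f_m,&&0\le m\le d.\label{eq:del}
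\end{align}
Lemma~\ref{lem:1} gives $\varepsilon_m\ge0$. Averaging the inequality
\[
f(S)\le\sum_{i=1}^de_i(S)\le\sum_{i=1}^de_i(S\cup\{i\})
\]
over $|S|=m$ gives $\delta_m\ge0$.

Suppose that nonnegative numbers $\alpha_1,\ldots,\alpha_{d+1}$ and $\beta_0,\ldots,\beta_d$ satisfy $\alpha_{d+1}=1$ and, for $1\le m\le d$,
\begin{equation}\label{eq:dual}
\begin{aligned}
2\alpha_m&=\alpha_{m+1}+\beta_m,\\
\alpha_m&=m\beta_m+(d-m+1)\beta_{m-1}.
\end{aligned}
\end{equation}
In the sum $\sum_{m=1}^d\alpha_m(\mu_m+\varepsilon_m)+\sum_{m=0}^d\beta_m\delta_m$, the terms $f_1,\ldots,f_{d-1}$ and all $\bar e_m$ cancel. What remains is $f_d-(\alpha_1+\beta_0)f_0$, which is at most $L$. Therefore
\begin{equation}\label{eq:master}
L\ge\sum_{m=1}^d\alpha_m\mu_m+\sum_{m=1}^d\alpha_m\varepsilon_m+\sum_{m=0}^d\beta_m\delta_m .
\end{equation}
The next lemma provides such multipliers for every $d$.

\begin{lemma}\label{lem:2}
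Let $Z$ have density $d(z-1)^{d-1}$ on $[1,2]$, and set
\[
\alpha_m=\E[Z^{m-d-1}],\qquad\beta_m=\E[(2-Z)Z^{m-d-1}].
\]
These numbers are positive and satisfy $\alpha_{d+1}=1$ and (\ref{eq:dual}). Moreover,
\begin{equation}\label{eq:value}
\sum_{m=1}^d\alpha_m\mu_m=\sum_{j=1}^{d-1}P_jc_j+P_d\alpha_d .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Positivity, $\alpha_{d+1}=1$ and the first line of (\ref{eq:dual}) are immediate. The function $(2-z)(z-1)^dz^{m-d-1}$ vanishes at $z=1$ and at $z=2$. Its derivative is $(z-1)^{d-1}$ times
\[
(2-z)\left(mz^{m-d-1}+(d-m+1)z^{m-d-2}\right)-z^{m-d-1}.
\]
Integrating over $[1,2]$ gives the second line of (\ref{eq:dual}).

For $1\le j<d$, let
\[
F(z)=(z-1)^d\sum_{m=j}^{d-1}\tbinom{m-1}{j-1}z^{m-d}.
\]
Then $F(1)=0$ and $F(2)=\binom{d-1}jc_j$. The derivative of $(z-1)^dz^{m-d}$ is $(z-1)^{d-1}(mz^{m-d}+(d-m)z^{m-d-1})$. Collecting equal powers of $z$ with the identity $m\binom{m-1}{j-1}=(m+1-j)\binom m{j-1}$ gives
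\[
F'(z)=(d-j)(z-1)^{d-1}\sum_{m=j}^{d}\tbinom{m-1}{j-1}z^{m-d-1}.
\]
Integrate over $[1,2]$ and use $\frac d{d-j}\binom{d-1}j=\binom dj$ to obtain
\[
\sum_{m=j}^d\tbinom{m-1}{j-1}\alpha_m=\tbinom djc_j .
\]
By (\ref{eq:mu}), the coefficient of $P_j$ on the left of (\ref{eq:value}) is therefore $c_j$ for $j<d$. The coefficient of $P_d$ is $\alpha_d$.
\end{IEEEproof}

If $s<d$, then $P_d=0$, and (\ref{eq:master}) and (\ref{eq:value}) give $L\ge\Lb$. Together with Theorem~\ref{th:1}, this proves Theorem~\ref{th:3}.

\section{Proofs of Theorem \ref{th:4} and Corollary \ref{cor}}\label{app:top}

Let $s=d$. The coefficient $\alpha_d$ in (\ref{eq:value}) is slightly smaller than $c_d$. To recover the difference, we show that the bundles of level $d$ force some of the slack terms in (\ref{eq:master}) to be positive.

\begin{lemma}\label{lem:3}
Every shuffle satisfies
\begin{equation}\label{eq:l3}
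P_d\le\kappa\,\delta_{d-1}+(d-1)\varepsilon_{d-1}
\end{equation}
with $\kappa=K-1$. Every linear shuffle satisfies it with $\kappa=2d-1$.
\end{lemma}

\begin{IEEEproof}
Let $\Theta$ be the collection of level-$d$ bundles. Let $X_l=(X_{l,a})_{a\in[x]}$, and let $X_{-l}$ be all other broadcasts. Put $Y_l=(X_{-l},O_{[d]\setminus l})$, and note that $Y_l$ includes $\Theta$. Define
\begin{align*}
h&=H(X|\Theta),&\iota_k&=\sum_aI(X;M_{k,a}|\Theta),\\
g_l&=H(X|Y_l),&\sigma_k&=\sum_{l\ne k}\sum_aI(X;M_{k,a}|Y_l).
\end{align*}
Write $\bar\iota,\bar g,\bar\sigma$ for the averages over the $d$ directions.

{\em Step 1: basic bounds.} We have
\[
g_l\ge f([d]\setminus l)-\sum_{i\ne l}e_i([d]\setminus l),
\]
so $\bar g\ge f_{d-1}-(d-1)\bar e_{d-1}$. For $l\ne k$, $X_{k,a}$ is part of $X_{-l}$, which is part of $X$. The chain rule then gives
\[
I(X;M_{k,a}|Y_l)\le I(X;M_{k,a}|X_{k,a},O_{[d]\setminus l}).
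\]
By (\ref{eq:del}) and Lemma~\ref{lem:1}, respectively,
\begin{equation}\label{eq:basic}
\bar e_d-\bar g\le\delta_{d-1},\qquad\bar\sigma\le(d-1)\varepsilon_{d-1}.
\end{equation}
Also $h=\sum_lH(X_l|X_1,\ldots,X_{l-1},\Theta)\ge\sum_lg_l$, so
\begin{equation}\label{eq:h}
d\bar g\le h\le f_d\le d\bar e_d .
\end{equation}

{\em Step 2: decoding level $d$.} Fix $k$ and write $M_a=M_{k,a}$. Let $\Theta_a$ be the bundles of $\Theta$ with $a\in\{q_k,w_k\}$. They are functions of $(X,M_a)$, and each bundle of $\Theta$ is in exactly two of the $\Theta_a$. By Shearer's inequality,
\begin{align*}
2H(\Theta|X)&\le\sum_aH(\Theta_a|X)\le\sum_aI(M_a;\Theta|X)\\
&=\sum_aI(M_a;\Theta)+\iota_k-\sum_aI(M_a;X)\\
&\le P_d+\iota_k-e_k([d]).
\end{align*}
Since $H(\Theta|X)=P_d-f_d+h$, averaging over $k$ gives
\begin{equation}\label{eq:top}
P_d\le(2d-1)\bar e_d-2h+\bar\iota ,
\end{equation}
where we used $f_d\le d\bar e_d$.

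{\em Step 3: linear shuffles.} We claim that
\begin{equation}\label{eq:lin}
\iota_k\le h-\sum_{l\ne k}g_l+\sigma_k .
\end{equation}
For linear variables, conditioning on $\Theta$ amounts to setting its symbols to zero. Identify each variable with the space of linear forms that it spans in the remaining symbols, and normalize dimensions like entropies. Then
\begin{align*}
h&=\dim X,\\
g_l&=\dim\big((X+Y_l)/Y_l\big),\\
I(X;M_a|\Theta)&=\dim(X\cap M_a),\\
I(X;M_a|Y_l)&=\dim\frac{(X+Y_l)\cap(M_a+Y_l)}{Y_l}.
\end{align*}
Consider the natural map
\[
\pi:X\longrightarrow\bigoplus_{l\ne k}(X+Y_l)/Y_l .
\]
The subspace $X_l$ maps onto summand $l$. It maps to zero in every other summand $l'$, because $X_l\subseteq Y_{l'}$. So $\pi$ is onto, and its kernel has dimension $h-\sum_{l\ne k}g_l$.

The $M_a$ involve disjoint sets of symbols, so the subspace $W=\sum_a(X\cap M_a)$ has dimension $\iota_k$. The image of $X\cap M_a$ in summand $l$ has dimension at most $I(X;M_a|Y_l)$. Hence $\dim\pi(W)\le\sigma_k$, and (\ref{eq:lin}) follows from $\dim W\le\dim\ker\pi+\dim\pi(W)$.

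Average (\ref{eq:lin}) over $k$, substitute into (\ref{eq:top}), and use $h\ge d\bar g$. This gives
\[
P_d\le(2d-1)(\bar e_d-\bar g)+\bar\sigma ,
\]
and (\ref{eq:basic}) completes the linear case.

{\em Step 4: arbitrary shuffles.} Expand $H(X|M_a,\Theta)$ by the chain rule with $X_k$ first, and add conditioning in the later terms:
\begin{multline*}
H(X|M_a,\Theta)\ge H(X_k|M_a,\Theta)\\
+\sum_{l\ne k}\big(g_l-I(X;M_a|Y_l)\big).
\end{multline*}
The collections $M_b$ are independent given $\Theta$, and $X_{k,b}$ is a function of $M_b$. Therefore
\[
\sum_aH(X_k|M_a,\Theta)=(x-1)H(X_k|\Theta)\ge(x-1)g_k .
\]
Since $\iota_k=xh-\sum_aH(X|M_a,\Theta)$, averaging over $k$ gives
\[
\bar\iota\le xh-(xd-1)\bar g+\bar\sigma .
\]
Substitute into (\ref{eq:top}) and use $(x-2)h\le(x-2)d\bar e_d$ from (\ref{eq:h}). We obtain $P_d\le(K-1)(\bar e_d-\bar g)+\bar\sigma$, and (\ref{eq:basic}) completes the proof.
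\end{IEEEproof}

{\em Proof of Theorem~\ref{th:4}.} Use the multipliers of Lemma~\ref{lem:2}. Since $\alpha_{d-1}\ge\beta_{d-1}$ and $\kappa\ge d-1$, Lemma~\ref{lem:3} gives
\[
\alpha_{d-1}\varepsilon_{d-1}+\beta_{d-1}\delta_{d-1}\ge\beta_{d-1}P_d/\kappa .
\]
Equations (\ref{eq:dual}) at $m=d$ give $\beta_{d-1}=(2d-1)(c_d-\alpha_d)$. By (\ref{eq:master}) and (\ref{eq:value}),
\begin{equation}\label{eq:final}
L\ge\Lb-P_d(c_d-\alpha_d)\left(1-\frac{2d-1}{\kappa}\right).
\end{equation}
For linear shuffles $\kappa=2d-1$, which with Theorem~\ref{th:2} proves part 1. For arbitrary shuffles $\kappa=K-1$. By Jensen's inequality, $\alpha_d=\E[1/Z]\ge1/\E[Z]=\frac{d+1}{2d+1}$, so $c_d-\alpha_d\le\frac1{4d^2-1}$. As $P_d=p^d$, this proves the first bound in (\ref{eq:gap}). That bound is zero when $x=2$.

For the second bound, $\varepsilon_d\ge0$ and $\delta_d\ge0$ give $f_d\ge c_d(\mu_d+f_{d-1})$, and $\varepsilon_{d-1}\ge0$ gives $f_{d-1}\ge\mu_{d-1}/2$. Thus
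\begin{equation}\label{eq:simple}
L\ge c_d\left(\mu_d+\tfrac12\mu_{d-1}\right)=\sum_{j=1}^dP_j\ell_j,
\end{equation}
where $\ell_j=\frac j{2d-1}\big(1+\frac{d-j}{2(d-1)}\big)$. In particular $\ell_d=c_d$. For $1\le j<d$, put $t=d-1-j$ and $u=t/(d-1)$. Then $\ell_j=\frac{1-u}2\big(1+\frac t{2d-1}\big)$. In the weighted average (\ref{eq:c}), the value $\frac12$ has weight $1-u$, so $c_j\le\frac{1-u}2+\frac u4$. Hence
\[
c_j-\ell_j\le\frac{u(2t+1)}{4(2d-1)}\le\frac{t(t+1)}{4d(d-1)} .
\]
The second factorial moment of the binomial distribution is $\sum_{j=0}^dP_j(d-j)(d-j-1)=d(d-1)/x^2$. It follows that $\Lb-L^*\le\frac1{4x^2}$, which completes part 3.

For $d=2$ we have $\ell_j=c_j$ for both $j$, so $L^*=\Lb$. For $d=3$, the multipliers
\begin{align*}
(\alpha_1,\alpha_2,\alpha_3,\alpha_4)&=\tfrac1{40}(9,12,24,40),\\
(\beta_0,\beta_1,\beta_2,\beta_3)&=\tfrac1{40}(1,6,0,8)
\end{align*}
also satisfy (\ref{eq:dual}). With them, (\ref{eq:master}) gives $L\ge\frac38P_1+\frac12P_2+\frac35P_3=\Lb$. This completes part 2. \hfill$\blacksquare$

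{\em Proof of Corollary~\ref{cor}.} If $x\ge d$, then $4x^2\ge4K$. If $x<d$, then $4d^2-1\ge4K$. So (\ref{eq:gap}) gives $\Lb-L^*\le\frac1{4K}$. Since $\mu_d=p\ge\frac12$ and $c_d\ge\frac12$, (\ref{eq:simple}) gives $L^*\ge\frac14$. The first claim follows.

Now fix $x$ and let $d\to\infty$. Under the weights $P_j$, the ratio $j/d$ tends to $p$ in probability. When $j/d\to p$, the weight of $2^{-t}$ in (\ref{eq:c}) satisfies
\[
\tbinom{d-1-t}{j-1}\big/\tbinom{d-1}j\to p(1-p)^{t-1}
\]
for each fixed $t\ge1$. By dominated convergence,
\[
\Lb\to\sum_{t\ge1}2^{-t}p(1-p)^{t-1}=\frac p{1+p}=\frac{x-1}{2x-1}.
\]
By the first claim, $L^*$ has the same limit. \hfill$\blacksquare$

\end{document}
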